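# Half-Thresholding with Global-local Shrinkage Priors under Correlated Designs: Sharp Conditions for the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider group selection in a normal linear model with a polynomial-tailed global-local prior. Paul, Ghosh and Chakrabarti proved that the half-thresholding rule has the oracle property when the design is block orthogonal, the group sizes are bounded and the variance is known. We remove these restrictions for the same prior and rule, and allow far more predictors than observations. For tail index at most one, which includes the horseshoe, selection is consistent down to the information-theoretic threshold with its exact constant, provided an explicit measure Δ of accumulated shrinkage is not too large. The estimator then has the oracle normal limit if and only if Δ → 0. The restriction on Δ cannot be dropped. With $s$ active groups of size $m$ among $G$, the squared signal strength that optimally tuned half-thresholding needs over well-conditioned designs has exact order $\log G+m\sqrt s$. Empirical Bayes and full Bayes versions are also covered.

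## 1 Introduction

Predictors often come in natural blocks, such as the dummy variables of a factor or the basis functions of an additive component, and the task is to decide which blocks matter. See Yuan and Lin (2006) [19]. We study the model
$$
y=X\beta+\epsilon=\sum_{g=1}^G X_g\beta_g+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n), \tag{1.1}
$$
where $X_g$ is an $n\times m_g$ matrix of full column rank and $p=\sum_g m_g$. The true values are $\beta^0$ and $\sigma_0$. The set of active groups is $\mathcal A=\{g:\beta_g^0\ne0\}$, and $s=|\mathcal A|\ge1$. The strength of an active group is $\mu_g=\|X_g\beta^0_g\|/\sigma_0$, and $\mu_{\min}$ is the smallest strength.

Two families of priors are commonly used for this problem. Spike-and-slab priors give posterior probabilities to models. Their selection properties were studied by Xu and Ghosh (2015) [16], Castillo et al. (2015) [4] and Yang and Narisetty (2020) [17]. Continuous global-local priors, such as the horseshoe of Carvalho et al. (2010) [3], need an additional selection rule. The half-thresholding (HT) rule keeps a group when its posterior shrinkage weight exceeds one half.

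Tang et al. (2018) [12] studied this rule for orthogonal designs. Paul, Ghosh and Chakrabarti (2023) [9] extended it to groups. They proved the oracle property of Fan and Li (2001) [6], that is, consistent selection together with the limiting distribution of least squares on the true model. Their theory assumes $X_g^TX_h=0$ for $g\ne h$, which forces $p\le n$ and makes the posterior factorize given the global parameter.

The recent sharp results of Paul et al. (2025) [10], Banerjee et al. (2026) [1] and Wakayama (2026) [15] also concern sequence models or orthogonal designs. Yu and Dang (2026) [18] allow correlated groups for a different, variational procedure, with $p=o(n)$ and bounded group sizes.

For $p>n$, the closest work we know is Song and Liang (2023) [11]. They treat ungrouped coefficients and select by thresholding the coefficients themselves. For polynomial-tailed priors, Corollary 3.1 of their preprint requires $\mu_{\min}^2\gg s^3/\log p$ for selection and $\mu_{\min}^2\gg s^3\log p$ for a normal approximation of the posterior. For the horseshoe it requires a global parameter below $p^{-3}$ in our scaling.

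These results leave open whether half-thresholding works for correlated groups, and how much signal it needs. Our answers depend on the quantity
$$
\Delta=\sum_{g\in\mathcal A}\frac{m_g^2}{\mu_g^2}. \tag{1.2}
$$

First, we prove selection consistency under a sparse eigenvalue condition, allowing $p\gg n$ and growing group sizes (Theorem 1). For the horseshoe, the global parameter can be as large as $G^{-1-\delta}$. If the group sizes and $\Delta$ are $o(\log G)$, the constant in our signal condition is optimal among all procedures (Theorem 4).

Second, we show that the oracle normal limit holds if and only if $\Delta\to0$ (Theorem 2). For ungrouped coefficients, $\mu_{\min}^2\ge C(\log p+s/\log p)$ therefore suffices for selection, and $\mu^2_{\min}\gg s$ in addition suffices for the normal limit. Both theorems extend to empirical and full Bayes procedures with unknown variance (Theorem 3).

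Third, we show that correlation creates an obstruction that no choice of the global parameter removes, and we find its exact order (Theorem 5 and Corollary 1). Finally, we answer in the negative a question left open in [9] about the empirical Bayes horseshoe rule (Theorem 6).

Section 2 describes the prior and the rule. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

### 1.1 Notation

Limits are taken as $n\to\infty$, with $G\to\infty$. We write $m=\max_g m_g$ and $\Sigma_{\mathcal A}=X_{\mathcal A}^TX_{\mathcal A}$. Norms are Euclidean or operator norms, and $P_X$ is the projection onto the column space of $X$. For a set $D$ of groups, $p_D=\sum_{g\in D}m_g$. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change between lines.

## 2 The Prior and the Half-Thresholding Rule

### 2.1 Hierarchical form

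We use the prior of [9]. Independently over $g$,
$$
\beta_g\mid\lambda_g,\tau,\sigma\sim N_{m_g}\big(0,\lambda_g^2\tau^2\sigma^2(X_g^TX_g)^{-1}\big),\qquad \pi(\lambda_g^2)=(\lambda_g^2)^{-a-1}L(\lambda_g^2), \tag{2.1}
$$
where $a>0$ is the tail index. The following condition is assumed throughout.

**Assumption 1.** The function $L$ is bounded, and $L(u)\ge c_0>0$ for all $u\ge t_0$.

This is the assumption of [9], without slow variation or the restriction $a\ge1/2$. The horseshoe has $a=1/2$.

### 2.2 The Half-Thresholding (HT) Rule

Let $\kappa_g=1/(1+\tau^2\lambda_g^2)$. The rule and its estimator are
$$
\widehat{\mathcal A}=\{g:E(1-\kappa_g\mid y)>1/2\},\qquad \widehat\beta^{\rm HT}_g=E(\beta_g\mid y)\,I\{g\in\widehat{\mathcal A}\}. \tag{2.2}
$$
In the tuned and empirical Bayes versions, the expectations are evaluated at given values of $(\tau,\sigma)$. In the full Bayes version they are averaged over the posterior of these parameters. The definition does not use least squares, so it makes sense for $p>n$.

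Three quantities govern the rule. The first is $\Lambda(\tau)=2a\log(1/\tau)$, the logarithmic prior cost of leaving a group unshrunk. The second is $\Delta$. The log prior density has slope of order $m_g/\mu_g$ at an active group, so $\sqrt\Delta$ measures the total pull of the prior towards zero. The third is the design constant
$$
\phi(k)=\inf\Big\{\frac{\|X\beta\|^2}{\sum_{g\in\mathcal A}\|X_g\beta_g\|^2}:\ \beta_{\mathcal A}\ne0,\ \beta\text{ has at most }k\text{ nonzero groups outside }\mathcal A\Big\}. \tag{2.3}
$$
Only active groups enter the denominator. Thus $\phi(k)$ is at least the usual normalized sparse eigenvalue of order $s+k$, and it can be positive even when inactive groups are collinear.

## 3 Main Theoretical Results

Fix $\delta,\phi\in(0,1]$ and $K\ge1$. Let $\mathcal T=[\tau_1,\tau_2]$ be a deterministic range for $\tau$, possibly a single point. Put
$$
\Lambda=\Lambda(\tau_1),\qquad \mathcal C=s\Lambda+\sum_{g\in\mathcal A}m_g\log(\mu_g^2/m_g).
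$$
We consider the following assumptions.

- **(A1)** $\tau_2^{2\min(a,1)}\le G^{-1-\delta}$ and $\tau_1\ge\tau_2^K$.
- **(A2)** $\phi(k)\ge\phi$ for some integers $k$ with $k\Lambda/\mathcal C\to\infty$. The integer $k$ may exceed $G$.
- **(A3)** $\phi\,\mu_{\min}^2\ge(2+\delta)\Lambda$.
- **(A4)** $m+\Delta\le c_*\Lambda$, where $c_*$ is the constant of Theorem 1.

### 3.1 Oracle properties when τ is a tuning parameter

**Theorem 1 (Selection consistency).** *There is $c_*>0$, depending only on $\delta,\phi,K$ and the density $\pi$, with the following property. If $\sigma=\sigma_0$ and (A1)–(A4) hold, then*
$$
P\big(\widehat{\mathcal A}=\mathcal A\text{ for every }\tau\in\mathcal T\big)\to1 .
$$

**Remark 1.** For $a\le1$, take $\tau=G^{-(1+\delta)/(2a)}$, which requires no knowledge of $s$. Then $\Lambda=(1+\delta)\log G$. Since $\delta$ is arbitrary, (A3) reaches the threshold $\mu_{\min}^2=2\phi^{-1}\log G$ within any fixed factor larger than one.

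**Remark 2.** If $m$ is bounded and the $\mu_g$ are at most polynomial in $G$, then (A2) asks only for $k/s\to\infty$. Suppose $X$ has independent standard normal entries. The singular value bounds of [5] and a union bound give $\phi(k)\to1$ in probability when $(s+k)(m+\log G)=o(n)$. So $\log G$ may be nearly of order $n$.

For estimation we also bound the correlation among the active groups.

- **(A5)** $\|X_{\mathcal A}\beta_{\mathcal A}\|^2\le K\sum_{g\in\mathcal A}\|X_g\beta_g\|^2$ for all $\beta_{\mathcal A}$.

Let $\widehat\beta^{\rm or}_{\mathcal A}=\Sigma_{\mathcal A}^{-1}X_{\mathcal A}^Ty$ be the oracle least squares estimator.

**Theorem 2 (Oracle property).** *Assume the conditions of Theorem 1 and (A5), and let $\tau\in\mathcal T$. With probability tending to one,*
$$
c\sqrt\Delta-o(1)\le\sigma_0^{-1}\big\|X_{\mathcal A}(\widehat\beta^{\rm HT}_{\mathcal A}-\widehat\beta^{\rm or}_{\mathcal A})\big\|\le C\sqrt\Delta+o(1). \tag{3.1}
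$$
*Moreover,*
$$
\alpha^T\Sigma_{\mathcal A}^{1/2}(\widehat\beta^{\rm HT}_{\mathcal A}-\beta^0_{\mathcal A})\xrightarrow{d}N(0,\sigma_0^2) \tag{3.2}
$$
*holds for every sequence of unit vectors $\alpha$ if and only if $\Delta\to0$.*

**Remark 3.** The oracle result formed by Theorems 1 and 2 of [9] is a special case. Their eigenvalue condition gives (A5), and gives (A2) for every $k$. Their choice of $\tau$ satisfies (A1) with $\Lambda\asymp\log G$. Their other assumptions give $m=O(1)$, $G\le n$, $\mu_{\min}^2\ge cn$ and $\Delta=O(s/n)\to0$.

The proofs rest on three devices. We split the inactive groups at a random level, so that the small local variances have a small sum (Lemma 2). We then find one direction that detects a missed active set against all small sets of false groups at once (Lemma 3). Finally, we flatten the prior of each active group near zero, so that the contributions of correctly included groups cancel in posterior odds.

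### 3.2 Oracle properties for the empirical Bayes and full Bayes approaches

**Theorem 3.** *Under (A1)–(A4), $P(\widehat{\mathcal A}=\mathcal A)\to1$ for each procedure below. If (A5) also holds, so do the conclusions of Theorem 2.*

1. *Empirical Bayes with any estimators, computed from the same data, such that $P(\widehat\tau\in\mathcal T)\to1$ and $\widehat\sigma/\sigma_0\to1$ in probability.*
2. *Full Bayes with $\sigma=\sigma_0$ and any prior for $\tau$ supported on $\mathcal T$.*
3. *Full Bayes with such a prior for $\tau$ and, independently, $\pi(\sigma^2)\propto1/\sigma^2$, provided $\mathcal C=o(n)$ and $\log n=O(\mathcal C)$.*

The variance prior in part 3 is the one used in the simulations of [9], whose theory assumes $\sigma$ known.

### 3.3 Sharpness of the conditions

The first lower bound is of a classical type; see Wainwright (2009) [14] and Butucea et al. (2018) [2]. We include it to show that the constant $2/\phi$ in Remark 1 is exact.

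**Theorem 4.** *Let $s\le G/2$, and fix arbitrary nonzero coefficients for groups $1,\dots,s-1$.*

1. *For every design and every $\mu^2\le(2-\delta)\log G$, there are $G-s+1$ ways to add one active group of strength $\mu$ such that, for any selection rule, the average probability of correct selection tends to zero.*
2. *Suppose $m_g=m$ for all $g$ and $n\ge(G+1)m$. There is a design with $\phi(k)\ge\phi$ for all $k$ on which the same conclusion holds whenever $\phi\mu^2\le(2-\delta)\log G$.*

The next result shows that the bound on $\Delta$ in (A4) is necessary up to its constant.

**Theorem 5.** *Fix $\rho\in(0,1)$. Let $\sigma=\sigma_0$, $m_g=m$ for all $g$, $s<G$ and $n\ge Gm$. Let $m+\log s\ll\mu^2\ll ms$. There are a design, with all eigenvalues of $X^TX/n$ in $[1-\rho,1+\rho]$, and a vector $\beta^0$, with $\mu_g=\mu$ for all $g\in\mathcal A$, such that the following hold with probability tending to one. Here $c>0$ depends only on $\rho$ and $\pi$.*

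1. *The HT rule selects an inactive group for every $\tau\in(0,1]$ with $\Lambda(\tau)\le c\Delta$.*
2. *If $\mu^2\le cm\sqrt s$, then $\widehat{\mathcal A}\ne\mathcal A$ simultaneously for every $\tau\in(0,1]$ and for every prior for $\tau$ on $(0,1]$.*

**Corollary 1.** *Let $\sigma=\sigma_0$, $m_g=m$ for all $g$, $s\to\infty$, $s\le G/2$ and $n\ge Gm$. Consider all designs whose eigenvalues of $X^TX/n$ lie in $[1-\rho,1+\rho]$, and all $\beta^0$ with $s$ active groups and $\mu_{\min}\ge\mu$.*

*If $\mu^2\ge C(\log G+m\sqrt s)$, a suitable $\tau$ makes the HT rule uniformly consistent. If $\mu^2\le c(\log G+m\sqrt s)$, its worst-case probability of correct selection tends to zero, whether $\tau\in(0,1]$ is tuned, estimated or given a prior.*

**Remark 4.** On these designs, thresholding the least squares estimator needs only $\mu^2\ge C(\log G+m)$. For bounded $m$, half-thresholding is therefore rate optimal exactly when $s=O(\log^2G)$.

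Theorem 5 also shows that Theorem 1 of [9] becomes false if block orthogonality is simply deleted. Take $m=1$, $G=n$, $s\asymp n^{\epsilon}$ and coefficients of size $n^{-b}$, with $0<1-2b<\epsilon<1$. Then $\Delta\gg\log n$.

### 3.4 Block orthogonal designs

Without correlation, selection needs no condition on $\Delta$. Let $\widehat\beta_g$ be the least squares estimator. The empirical Bayes estimator of [9] is
$$
\widehat\tau^{\rm EB}=\max\Big\{\frac1G,\ \frac1{c_2G}\sum_{g}I\big\{\|X_g\widehat\beta_g\|^2>c_1\sigma_0^2\log G\big\}\Big\},\qquad c_2\ge1. \tag{3.3}
$$
They prove consistency with this estimator for $a>1/2$ and leave $a=1/2$ open.

**Theorem 6.** *Let the design be block orthogonal, with $m$ bounded, $\sigma=\sigma_0$ and $s\le G/2$.*

1. *Suppose $\tau\to0$ and $\mu_{\min}\ge(1+\delta)\sqrt{2\Lambda(\tau)}+\sqrt{2\log s}$. Then selection is consistent if and only if $G\tau^{2a}\ll(\log(1/\tau))^{a+1}$.*
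2. *Suppose $c_1>2$, $s\le G^{1-\delta}$ and $\mu_{\min}^2\gg\log G$. Then selection with (3.3) is consistent if and only if $G(s/G)^{2a}\ll(\log G)^{a+1}$. For the horseshoe this means $s\ll(\log G)^{3/2}$.*

Hence Theorem 3 of [9], in which $s$ grows polynomially, does not extend to $a=1/2$.

## 4 Proofs

By scaling, take $\sigma_0=1$. Put
$$
U_g=X_g(X_g^TX_g)^{-1/2},\qquad \theta_g=(X_g^TX_g)^{1/2}\beta_g/\sigma,\qquad t_g=\tau^2\lambda_g^2 .
$$
The working model is $y/\sigma\sim N(U\theta,I)$ with $\theta_g\mid t_g\sim N(0,t_gI)$. We write $\Pi_\tau$ and $E_\tau$ for prior probability and expectation. The vector $\theta_g^0=(X_g^TX_g)^{1/2}\beta^0_g$ has norm $\mu_g$.

### 4.1 Preliminary lemmas

**Lemma 1.** *Let $F_d(\|\theta\|)$ be the prior density of a group of size $d$. There is $C_0$ such that the following hold for all $d$, all $\tau\le1$ and all $r^2\ge C_0d$.*

1. *$(2\pi)^{d/2}F_d(r)\ge\exp\{-\Lambda(\tau)-Cd\log(r^2/d)\}$.*
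2. *$-(\log F_d)'(r)=r\,\omega_d(r)$, where $\omega_d(r)=E(1/t\mid\|\theta\|=r)\in[cd/r^2,\,Cd/r^2]$.*
3. *If $Y\mid t\sim N_d(0,(1+t)I)$, then $E\{(1+t)^{-1}\mid\|Y\|=r\}\ge cd/r^2$.*

*Proof.* The density of $t$ is $\tau^{2a}t^{-a-1}L(t/\tau^2)$. Put $T=r^2/d$ and take $C_0\ge\max\{3,(2+4a)t_0\}$. Restricting the mixture to $t\in[T,2T]$ gives
$$
(2\pi)^{d/2}F_d(r)\ge c\tau^{2a}T^{-a}(2eT)^{-d/2},
$$
which proves part 1.

The identity in part 2 follows by differentiation. Let $V$ be gamma distributed with shape $\nu=d/2+a$ and unit scale, and put $L_V=L(r^2/(2\tau^2V))$. The substitution $t=r^2/(2V)$ gives
$$
\omega_d(r)=\frac2{r^2}\,\frac{E(VL_V)}{E(L_V)} .
$$
The event $\{\nu/2\le V\le2\nu\}$ has probability bounded below uniformly in $d$, and $L_V\ge c_0$ on it. Since $L$ is bounded, the ratio of expectations has order $\nu\asymp d$.

For part 3, the posterior odds of $\{t>C_1T\}$ against $\{T\le t\le2T\}$ are at most $C(3e/C_1)^{d/2}C_1^{-a}$. They are below one for a large constant $C_1$. The expectation is then at least $1/\{2(1+C_1T)\}$. ∎

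Until the end of the proof of Theorem 3, we assume (A1)–(A4) and take $n$ large. We first choose a small constant $\eta>0$, and then choose $c_*$ small in terms of $\eta$. Constants multiplying $\eta$ do not depend on $\eta$. All bounds are uniform over $\tau\in\mathcal T$ and $\sigma\in\mathcal S=[1-\varrho_n,1+\varrho_n]$, where $\varrho_n\to0$ is any deterministic sequence.

Choose integers $k_0$ with $k_0\Lambda/\mathcal C\to\infty$ and $k_0/k\to0$. Let $N=G-s$. Note that $\log G\le\Lambda\le\mathcal C$ and $\mu_{\min}^2\ge2\Lambda$.

For $D\subset\mathcal A$ and an integer $b\ge0$, put
$$
\mu_D^2=\sum_{g\in D}\mu_g^2,\qquad \Omega=\Omega_{b,D}=b\Lambda+\mu_D^2 .
$$
For fixed $x>0$ we have $\sum_{g\in\mathcal A}e^{-x\mu_g^2}\le\Delta\sup_{u\ge2\Lambda}ue^{-xu}\le2\Lambda^2e^{-2x\Lambda}$. Hence
$$
\sum_{(b,D)\ne(0,\emptyset)}e^{-x\Omega}=\frac{\prod_{g\in\mathcal A}(1+e^{-x\mu_g^2})}{1-e^{-x\Lambda}}-1\le e^{-x\Lambda/2}. \tag{4.1}
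$$

Let $T_j$ be the sum of the $t_g$, $g\notin\mathcal A$, after the $j$ largest have been deleted. Let $B(t)$ index the $j$ largest, where $j$ is the least integer with $T_j\le\Lambda^{-3}$. Put $W=1+\sqrt{T_{k_0}}$.

**Lemma 2.** *There is $\gamma>0$, depending only on $a,\delta,K$, such that for all $b\ge0$,*
$$
\Pi_\tau(|B(t)|\ge b)\le e^{-\gamma b\Lambda},\qquad E_\tau[W;|B(t)|\ge b]\le2e^{-\gamma b\Lambda/2}.
$$
*If the event is replaced by $\{B(t)=B\}$ with $|B|=b$, both bounds may be divided by $\binom Nb$.*

*Proof.* Let $a'=\min(a,1)(1+\delta/2)/(1+\delta)$. Then $a'<1$ and $E\lambda_g^{2a'}<\infty$. By (A1), $G\tau^{2a'}\le e^{-2\gamma\Lambda}$ for some $\gamma>0$.

For $z>0$ and $b\ge1$, put $Y_g=\min(1,bt_g/z)$. We claim that $T_{b-1}>z$ implies $\sum_{g\notin\mathcal A}Y_g\ge b$. This is clear if at least $b$ of the $t_g$ reach $z/b$. Otherwise all such terms are deleted in $T_{b-1}$, so $\sum Y_g\ge bT_{b-1}/z>b$.

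Also $EY_g\le b\,E\min(1,t_g/z)\le Cb(\tau^2/z)^{a'}$. The Chernoff bound $P(\sum Y_g\ge b)\le(e\sum EY_g/b)^b$ now gives
$$
\Pi_\tau(T_{b-1}>x\Lambda^{-3})\le(e^{-\gamma\Lambda}x^{-a'})^b,\qquad x\ge1 .
$$
Taking $x=1$ proves the first bound. Since $k_0\to\infty$, integration gives $E_\tau T_{k_0}\le1$, and Cauchy–Schwarz proves the second. The last assertion holds because the $t_g$ are exchangeable. ∎

The next proof is an energy increment argument of the kind used by Frieze and Kannan (1999) [7]. The vector $v$ plays the role of the debiasing direction of Zhang and Zhang (2014) [20].

**Lemma 3.** *For every unit vector $u\in\mathbb R^{p_{\mathcal A}}$ there is $v\in\mathbb R^n$ with $\|v\|\le1$ such that*
$$
\big|\langle v,U\vartheta\rangle-\sqrt\phi\,\langle u,\vartheta_{\mathcal A}\rangle\big|\le\eta\|U\vartheta\|
$$
*whenever $\vartheta$ has at most $k_0$ nonzero groups outside $\mathcal A$.*

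*Proof.* Let $B$ be a set of at most $k$ inactive groups. By (A2), the map $U\vartheta\mapsto\sqrt\phi\langle u,\vartheta_{\mathcal A}\rangle$ is a well-defined linear functional of norm at most one on the column space of $U_{\mathcal A\cup B}$. Let $v^B$ be the vector in that space which represents it. If $B\subset B'$, then $v^B$ is an orthogonal projection of $v^{B'}$, so
$$
\|v^{B'}-v^B\|^2=\|v^{B'}\|^2-\|v^B\|^2 .
$$

Start from $B_0=\emptyset$. While some $B$ with $|B|\le k_0$ satisfies $\|v^{B_0\cup B}-v^{B_0}\|>\eta$, replace $B_0$ by $B_0\cup B$. Each step raises $\|v^{B_0}\|^2$ by more than $\eta^2$. There are thus at most $\eta^{-2}$ steps, and all sets involved have size at most $(\eta^{-2}+1)k_0\le k$. Take $v=v^{B_0}$ at termination. ∎

Put $\Gamma=U_{\mathcal A}^TU_{\mathcal A}$, $J=\Gamma^{-1}U_{\mathcal A}^T$ and $Q=I-U_{\mathcal A}J$. Then $\Gamma\succeq\phi I$ and $\|J\|\le\phi^{-1/2}$. Define
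$$
\widehat\theta=Jy/\sigma,\qquad \widehat\varepsilon=Qy/\sigma=Q\epsilon/\sigma .
$$
For nonempty $D\subset\mathcal A$, let $v_D$ be given by Lemma 3 with $u=u_D=-\theta^0_D/\mu_D$, padded with zeros. Put $v_\emptyset=0$. For a set $B$ of inactive groups, let $Z_{B,D}$ be the norm of the projection of $\widehat\varepsilon$ onto the span of $Qv_D$ and the columns of $QU_B$.

**Lemma 4.** *There is an event $\mathcal E$ with $P(\mathcal E)\to1$ on which, for all $\sigma\in\mathcal S$:*

1. *$\sum_{|B|=b}\exp(Z_{B,D}^2/2)\le\binom Nb\exp(\eta^2\Omega/2)$ for all $b$ and $D$;*
2. *$\|\widehat\theta_g-\theta^0_g\|\le\eta\mu_g$ for all $g\in\mathcal A$;*
3. *$\|P_Xy\|\le e^{3\mathcal C}$.*

*Proof.* Part 1 is trivial for $(b,D)=(0,\emptyset)$. Otherwise $\sigma^2Z_{B,D}^2$ does not depend on $\sigma$, and it is chi-squared with at most $bm+I\{D\ne\emptyset\}\le c_*\Omega$ degrees of freedom. Put $x=\eta^2/16$, and recall that $Ee^{(1-x)\chi_d^2/2}=x^{-d/2}$. By Markov's inequality and (4.1), with probability tending to one,
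$$
\sum_{|B|=b}e^{(1-x)\sigma^2Z_{B,D}^2/2}\le\binom Nb\exp\Big\{\Big(x+\frac{c_*}2\log\frac1x\Big)\Omega\Big\}\quad\text{for all }b,D .
$$
Raise this to the power $q=1/\{(1-x)\sigma^2\}\in[1,1+2x]$. Use $\sum a_i^q\le(\sum a_i)^q$ and $\binom Nb\le e^\Omega$. Part 1 follows when $c_*\log(1/x)\le\eta^2/4$.

The covariance of $(J\epsilon)_g$ is at most $I/\phi$. For small $c_*$,
$$
P(\|(J\epsilon)_g\|>\eta\mu_g/2)\le2^{m/2}e^{-\phi\eta^2\mu_g^2/16}\le e^{-\phi\eta^2\mu_g^2/32}.
$$
Part 2 follows from (4.1) and $\varrho_n\to0$. Part 3 follows from $\sum_g\mu_g\le e^{2\mathcal C}$ and $E\|P_X\epsilon\|^2\le Gm\le e^{2\mathcal C}$. ∎

In particular, on $\mathcal E$,
$$
Z_{B,D}^2\le3\Omega,\qquad Z_{\emptyset,D}\le\eta\mu_D,\qquad \max_{g\notin\mathcal A}\|U_g^T\widehat\varepsilon\|^2\le3\Lambda. \tag{4.2}
$$

### 4.2 The posterior at fixed τ and σ

**Proposition 1.** *On $\mathcal E$, uniformly over $\mathcal T\times\mathcal S$,*
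$$
\max_{g\notin\mathcal A}E(1-\kappa_g\mid\tau,\sigma,y)=o(1),\qquad\max_{g\in\mathcal A}E(\kappa_g\mid\tau,\sigma,y)\le1/4. \tag{4.3}
$$
*Let $\bar\theta=E(\theta_{\mathcal A}\mid\tau,\sigma,y)$. If (A5) holds, there is a deterministic unit vector $u_0$ in the column space of $X_{\mathcal A}$, not depending on $(\tau,\sigma)$, such that*
$$
\|U_{\mathcal A}(\bar\theta-\widehat\theta)\|\le C\sqrt\Delta+o(1),\qquad\langle u_0,U_{\mathcal A}(\bar\theta-\widehat\theta)\rangle\le-c\sqrt\Delta+o(1). \tag{4.4}
$$

*Proof.* We suppress the conditioning on $(\tau,\sigma)$.

**Step 1: decomposition of the posterior.** Let $h=\sum_{g\notin\mathcal A}U_g\theta_g$. The likelihood is proportional to
$$
\mathcal L(\theta)=e^{\|\widehat\varepsilon\|^2/2-\|y/\sigma-U\theta\|^2/2}=R(h)\,e^{-\|U_{\mathcal A}(\theta_{\mathcal A}-\widehat\theta+Jh)\|^2/2},\qquad R(h)=e^{\langle\widehat\varepsilon,h\rangle-\|Qh\|^2/2}.
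$$
On $\{B(t)=B\}$ write $h=h_B+w$, where $h_B=U_B\theta_B$. Then
$$
\log R(h)\le\langle\widehat\varepsilon,Qh_B\rangle-\tfrac12\|Qh_B\|^2+\|w\|\|Qh_B\|+\langle\widehat\varepsilon,w\rangle. \tag{4.5}
$$
Under the prior, given $t$, the vector $w$ is centered normal with $E\|w\|^2\le m\Lambda^{-3}\le\Lambda^{-2}$. By (4.2), the variance of $\langle\widehat\varepsilon,w\rangle$ is at most $3\Lambda^{-2}$. Therefore, uniformly in $t$,
$$
\Xi:=\exp\{|\langle\widehat\varepsilon,w\rangle|+\Lambda\|w\|^2\}\quad\text{satisfies}\quad E_\tau(\Xi^2\mid t)\to1. \tag{4.6}
$$

For $g\in\mathcal A$, let $f_g$ be the prior density of $\theta_g$, and define its flattened version
$$
\tilde f_g(\theta_g)=F_{m_g}\big(\max\{\|\theta_g\|,\eta\mu_g\}\big).
$$
The difference $f_g-\tilde f_g$ is nonnegative, has integral at most one, and vanishes when $\|\theta_g\|>\eta\mu_g$. By Lemma 1, $H=\sum_{g\in\mathcal A}\log\tilde f_g$ is Lipschitz with constant $\ell=C\sqrt\Delta/\eta$. For small $c_*$, (A4) and Lemma 1 give
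$$
\ell_1:=\frac{\ell+1}{\sqrt\phi}\le\eta\sqrt\Lambda,\qquad m\le\eta^2\Lambda,\qquad\frac{(2\pi)^{-m_g/2}}{F_{m_g}(\eta\mu_g)}\le e^{\Lambda+\eta\mu_g^2}. \tag{4.7}
$$

Expand $\prod_{g\in\mathcal A}f_g=\sum_{D\subset\mathcal A}f^D$, where $f^D=\prod_{g\in D}(f_g-\tilde f_g)\prod_{g\in\mathcal A\setminus D}\tilde f_g$. This splits the posterior into components indexed by $(B,D)$. For $\xi\sim N(0,\Gamma^{-1})$ and $\|\psi\|\le1$, put
$$
M_D^\psi(x)=E\big[f^D(x+\xi)e^{\langle\psi,x+\xi-\widehat\theta\rangle}\big],\qquad I^\psi_{B,D}=E_\tau\big[R(h)M_D^\psi(\widehat\theta-Jh);\,B(t)=B\big].
$$
The posterior mass of $(B,D)$ is proportional to $I^0_{B,D}$. The tilt $\psi$ will control the posterior mean. The function $\log M^\psi_\emptyset$ is $(\ell+\|\psi\|)$-Lipschitz.

**Step 2: the main component.** Let $P_*$ and $E_*$ refer to the normalized component $(\emptyset,\emptyset)$. On this component $h=w$, and
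$$
\Big|\log\frac{R(w)M_\emptyset^0(\widehat\theta-Jw)}{M^0_\emptyset(\widehat\theta)}\Big|\le|\langle\widehat\varepsilon,w\rangle|+\tfrac12\|w\|^2+\sqrt\Lambda\|w\|\le1+\log\Xi .
$$
Lemma 2 and (4.6), with the Jensen and Cauchy–Schwarz inequalities, give
$$
I^0_{\emptyset,\emptyset}\ge\tfrac14M^0_\emptyset(\widehat\theta),\qquad E_*\|w\|\to0. \tag{4.8}
$$

Under $P_*$, given $w$, we have $\theta_{\mathcal A}=x+\xi$ with $x=\widehat\theta-Jw$. Here $\xi$ has density proportional to $\exp\{H(x+\xi)-\xi^T\Gamma\xi/2\}$. Completing the square gives, for every vector $\psi$,
$$
E_*(e^{\langle\psi,\xi\rangle}\mid w)=e^{\psi^T\Gamma^{-1}\psi/2}\,\frac{M^0_\emptyset(x+\Gamma^{-1}\psi)}{M^0_\emptyset(x)}\le\exp\Big\{\frac{\|\psi\|^2}{2\phi}+\frac{\ell\|\psi\|}\phi\Big\}. \tag{4.9}
$$
The right side is at most $\exp\{\|\psi\|^2/\phi+\ell^2/(2\phi)\}$. Average over $\psi$ supported on group $g$, with $\psi_g\sim N(0,\phi I/4)$. This gives
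$$
E_*e^{\phi\|\xi_g\|^2/8}\le2^{m/2}e^{\ell^2/(2\phi)}\le e^{\eta^2\Lambda}.
$$
By (A3), $P_*(\|\xi_g\|>\mu_g/8)\le e^{\eta^2\Lambda-\Lambda/256}$. For $\eta<1/16$, this bound, (4.8) and Lemma 4 yield
$$
\max_{g\in\mathcal A}P_*(\|\theta_g-\theta_g^0\|>\mu_g/2)\to0. \tag{4.10}
$$

**Step 3: the other components with $b=|B|\le k_0$.** Return to $\xi\sim N(0,\Gamma^{-1})$. Write $\xi=\zeta+\xi'$, where $\zeta=E(\xi\mid\xi_D)$ and $\xi'$ is independent of $\xi_D$.

The precision matrix of $\xi_D$ is a Schur complement bounded above by $\Gamma_{DD}$. Its determinant is at most one by Hadamard's inequality. So the density of $\xi_D$ is at most $(2\pi)^{-p_D/2}e^{-\|U_{\mathcal A}\zeta\|^2/2}$.

Let $H_\psi=H+\langle\psi,\cdot-\widehat\theta\rangle$. Then $|H_\psi(x+\xi)-H_\psi(x+\xi')|\le\ell_1\|U_{\mathcal A}\zeta\|$. In particular, Jensen's inequality gives
$$
M_\emptyset^\psi(x)\ge e^{-\ell_1\sqrt{p_D}}\,Ee^{H_\psi(x+\xi')},\qquad\ell_1\sqrt{p_D}\le\eta\mu_D^2 .
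$$
Now write $f^D=e^H\prod_{g\in D}(f_g-\tilde f_g)/F_{m_g}(\eta\mu_g)$, integrate over $\xi_D$, and use (4.7). We obtain
$$
\frac{M_D^\psi(x)}{M^\psi_\emptyset(x)}\le e^{|D|\Lambda+2\eta\mu_D^2}\sup_\zeta\exp\{-\tfrac12\|U_{\mathcal A}\zeta\|^2+\ell_1\|U_{\mathcal A}\zeta\|\}. \tag{4.11}
$$
The supremum is over vectors $\zeta$ with $\|(x+\zeta)_g\|\le\eta\mu_g$ for all $g\in D$.

Take $x=\widehat\theta-Jh$. Since $Qh_B=h_B-U_{\mathcal A}Jh_B$, (A2) gives $\sqrt\phi\|Jh_B\|\le\|Qh_B\|$. Hence
$$
M_\emptyset^\psi(x)\le M_\emptyset^\psi(\widehat\theta)\,e^{\ell_1(\|Qh_B\|+\|w\|)} .
$$
Put $z=U_{\mathcal A}\zeta+Qh_B$, which is an orthogonal sum. Combining the last display with (4.5) and (4.11) gives
$$
\log\frac{R(h)M_D^\psi(x)}{M_\emptyset^\psi(\widehat\theta)}\le|D|\Lambda+2\eta\mu_D^2+\langle\widehat\varepsilon,w\rangle+\ell_1\|w\|+\sup_\zeta\Phi(z), \tag{4.12}
$$
where $\Phi(z)=\langle\widehat\varepsilon,z\rangle-\frac12\|z\|^2+(2\ell_1+\|w\|)\|z\|$.

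Let $r=\sqrt\phi\,\mu_D$. The constraint on $\zeta$ and part 2 of Lemma 4 give $\langle u_D,\zeta-Jh\rangle\ge(1-2\eta)\mu_D$. Applying Lemma 3 to $z=U_{\mathcal A}(\zeta-Jh_B)+h_B$ yields
$$
\langle v_D,z\rangle\ge(1-2\eta)r-\|w\|-\eta\|z\| .
$$
This also holds trivially when $D=\emptyset$. With $z'=z-rv_D$, it follows that
$$
-\tfrac12\|z\|^2\le-\tfrac12\|z'\|^2-\tfrac12r^2+2\eta r^2+r\|w\|+\eta r\|z\| .
$$
Also $\langle\widehat\varepsilon,z\rangle\le Z_{B,D}\|z'\|+\eta r\mu_D$ by (4.2), and $\|z\|\le\|z'\|+r$. Put $\varkappa=2\ell_1+\|w\|+\eta r$. Maximizing over $\|z'\|$ gives
$$
\Phi(z)\le\tfrac12(Z_{B,D}+\varkappa)^2-\tfrac12r^2+r(\varkappa+\|w\|)+3\eta\mu_D^2 .
$$

We have $\Omega\ge\Lambda$, $Z_{B,D}\le2\sqrt\Omega$, $r\le\sqrt\Omega$ and $\varkappa\le3\eta\sqrt\Omega+\|w\|$. For large $n$, also $C\sqrt\Omega\|w\|+\frac12\|w\|^2\le\eta\Omega+\Lambda\|w\|^2$. So the right side of (4.12) is at most
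$$
\tfrac12Z_{B,D}^2+|D|\Lambda-\tfrac12\phi\mu_D^2+C\eta\Omega+\log\Xi .
$$
By (A3), $|D|\Lambda-\frac12\phi\mu_D^2\le-\delta\phi\mu_D^2/6$. Lemma 2, Lemma 4 and (4.6) now give
$$
\sum_{|B|=b}I^\psi_{B,D}\le2M_\emptyset^\psi(\widehat\theta)\exp\{-\gamma b\Lambda-\delta\phi\mu_D^2/6+C\eta\Omega\}.
$$
For small $\eta$ the exponent is at most $-c\Omega$. By (4.1), the sum over $(b,D)\ne(0,\emptyset)$ with $b\le k_0$ is at most $e^{-c\Lambda}M_\emptyset^\psi(\widehat\theta)$.

The calculation in (4.9) gives $M^\psi_\emptyset(\widehat\theta)\le e^{C\sqrt\Lambda}M^0_\emptyset(\widehat\theta)$. Let $\mathcal F$ be the union of the components treated in this step. By (4.8),
$$
\sup_{\|\psi\|\le1}E\big[e^{\langle\psi,\theta_{\mathcal A}-\widehat\theta\rangle};\mathcal F\mid y\big]\to0 .
$$
Since $|u|\le e^u+e^{-u}$, we conclude that
$$
P(\mathcal F\mid y)\to0,\qquad\big\|E[\theta_{\mathcal A}-\widehat\theta;\mathcal F\mid y]\big\|\to0. \tag{4.13}
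$$

**Step 4: components with $b>k_0$.** By (4.8), $\det\Gamma\le1$, Jensen's inequality and Lemma 1,
$$
E_\tau\mathcal L\ge\tfrac14(2\pi)^{p_{\mathcal A}/2}\exp\{H(\widehat\theta)-\ell_1\sqrt{p_{\mathcal A}}\}\ge e^{-C\mathcal C}. \tag{4.14}
$$
By (4.5) and (4.2),
$$
\log\mathcal L\le\tfrac12(Z_{B,\emptyset}+\|w\|)^2+\langle\widehat\varepsilon,w\rangle\le\tfrac12Z_{B,\emptyset}^2+2b+\log\Xi .
$$
This bound uses no condition on the design. For $\eta^2\le\gamma/6$, Lemmas 2 and 4 give
$$
E[W;|B(t)|>k_0\mid y]\le4e^{C\mathcal C}\sum_{b>k_0}e^{-(\gamma-\eta^2)b\Lambda/2+2b}\le e^{-\gamma k_0\Lambda/4}. \tag{4.15}
$$

Let $\Sigma_t=I+\sum_gt_gU_gU_g^T$. The vector $\vartheta=E(\sigma\theta\mid t,y)$ has blocks $t_gU_g^T\Sigma_t^{-1}P_Xy$, and $\|U\vartheta\|\le\|P_Xy\|$.

Let $S_t$ be the sum of $t_gU_gU_g^T$ over the inactive groups other than those with the $k_0$ largest $t_g$. These groups contribute $S_t\Sigma_t^{-1}P_Xy$ to $U\vartheta$. Since $S_t\preceq\Sigma_t$ and $\|S_t\|\le T_{k_0}$, this contribution has norm at most $\sqrt{T_{k_0}}\|P_Xy\|$. Applying (A2) to the remaining groups gives
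$$
\|E(\sigma\theta_{\mathcal A}\mid t,y)-Jy\|\le2\phi^{-1/2}W\|P_Xy\|\le CWe^{3\mathcal C}. \tag{4.16}
$$
Recall that $k_0\Lambda\gg\mathcal C$. Hence (4.13) also holds with $\{|B(t)|>k_0\}$ in place of $\mathcal F$.

**Step 5: conclusion.** The main component has posterior mass $1-o(1)$. On it, $t_g\le\Lambda^{-3}$ for every inactive $g$. For active $g$, on the event $\|\theta_g-\theta_g^0\|\le\mu_g/2$, Lemma 1 gives
$$
E(\kappa_g\mid\theta,y)\le\omega_{m_g}(\|\theta_g\|)\le Cm_g/\mu_g^2\le Cc_* .
$$
With (4.10), this proves (4.3) for small $c_*$.

Integration by parts in Step 2 gives $\Gamma E_*\xi=E_*\nabla H(\theta_{\mathcal A})$. By (4.8) and Steps 3 and 4,
$$
\bar\theta-\widehat\theta=(1-o(1))\,\Gamma^{-1}E_*\nabla H(\theta_{\mathcal A})+o(1), \tag{4.17}
$$
where the last term is small in norm. Since $\|\nabla H\|\le\ell$, the first bound in (4.4) follows from (A5).

Put $d_g=m_g\theta_g^0/\mu_g^2$ for $g\in\mathcal A$, so that $\|d\|^2=\Delta$. When $\|\theta_g-\theta_g^0\|\le\mu_g/2$, Lemma 1 gives
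$$
\langle d_g,\nabla_gH\rangle=-\omega_{m_g}(\|\theta_g\|)\langle d_g,\theta_g\rangle\le-cm_g^2/\mu_g^2 .
$$
In all cases $|\langle d_g,\nabla_gH\rangle|\le Cm_g^2/(\eta\mu_g^2)$. By (4.10), $\langle d,E_*\nabla H\rangle\le-c\Delta$. Take $u_0=U_{\mathcal A}d/\|U_{\mathcal A}d\|$. Since $\|U_{\mathcal A}d\|\le\sqrt{K\Delta}$, (4.17) gives the second bound in (4.4). ∎

### 4.3 Proofs of the theorems

**Proof of Theorems 1 and 2.** Theorem 1 follows from (4.3), and (3.1) then follows from (4.4).

The map $\alpha\mapsto X_{\mathcal A}\Sigma_{\mathcal A}^{-1/2}\alpha$ is an isometry onto the column space of $X_{\mathcal A}$. The statistic in (3.2) is exactly $N(0,1)$ when $\widehat\beta^{\rm HT}$ is replaced by $\widehat\beta^{\rm or}$. If $\Delta\to0$, then (3.1) and Slutsky's theorem give (3.2).

Otherwise $\Delta$ is bounded away from zero along a subsequence. Choose the $\alpha$ corresponding to $u_0$. By (4.4), with probability tending to one along that subsequence, the statistic lies below a standard normal variable by a fixed positive amount. So (3.2) fails. ∎

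**Proof of Theorem 3.** In part 1, choose $\varrho_n\to0$ so slowly that $P(\widehat\sigma\in\mathcal S)\to1$, and use the uniformity in Proposition 1. In part 2, note that (4.3) and (4.4) are preserved under averaging over $\tau$.

In part 3, choose $k_0$ so that also $k_0\Lambda=o(n)$, and take $\varrho_n\ge1/n$. By Proposition 1 and (4.16), it suffices to show that, with probability tending to one,
$$
E[W;\sigma\notin\mathcal S\mid y]\le e^{-ck_0\Lambda}. \tag{4.18}
$$
Let $p_{\theta,\sigma}$ be the $N(\sigma U\theta,\sigma^2I)$ density and $p_0$ the true density. Restricting to $\sigma\in[1,1+1/n]$ and using (4.14), the posterior normalizing constant is at least $p_0(y)e^{-C\mathcal C}/n$. Since $\log n=O(\mathcal C)$, it is at least $p_0(y)e^{-C\mathcal C}$ for a larger $C$. We split the numerator of (4.18) into two parts.

*The part $|B(t)|>k_0$.* Let $\mathcal Y=\{r_0\le\|y\|\le3r_0\}$, where $2r_0=E\|y\|$. Then $P(\mathcal Y)\to1$ by Gaussian concentration. For every $\theta$, Fubini's theorem gives
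$$
\int_0^\infty\!\!\int_{\mathcal Y}p_{\theta,\sigma}(y)\,dy\,\frac{d\sigma}\sigma=\log3 .
$$
By Lemma 2, this part of the numerator, multiplied by $I\{\mathcal Y\}/p_0(y)$, has expectation at most $Ce^{-\gamma k_0\Lambda/2}$. By Markov's inequality, this part is at most $p_0(y)e^{-\gamma k_0\Lambda/4}$ with probability tending to one.

*The part $|B(t)|\le k_0$.* Here $W\le2$. Let $y_\perp$ be the residual of $y$ after projection onto the columns of $U_{\mathcal A\cup B(t)}$. Cauchy–Schwarz and (4.2) give
$$
y^T\Sigma_t^{-1}y\ge\frac{\|y_\perp\|^4}{y_\perp^T\Sigma_ty_\perp}\ge\frac{\|Q\epsilon\|^2-3k_0\Lambda}{1+\Lambda^{-3}} .
$$
We have $p_{\mathcal A}\le\mathcal C=o(n)$. So there is a deterministic $\nu_n\to0$ such that, with probability tending to one, this bound is at least $n(1-\nu_n)$ and $\|\epsilon\|^2\le n(1+\nu_n)$. As $\det\Sigma_t\ge1$, this part of the numerator is at most
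$$
2p_0(y)\int_{\sigma\notin\mathcal S}\exp\Big\{-n\Big(\log\sigma+\frac{1-\nu_n}{2\sigma^2}-\frac{1+\nu_n}2\Big)\Big\}\frac{d\sigma}\sigma .
$$
For each fixed half-width of $\mathcal S$, the integral is exponentially small in $n$. Since $k_0\Lambda=o(n)$, it is at most $e^{-k_0\Lambda}$ if $\varrho_n\to0$ slowly enough. This proves (4.18). ∎

**Proof of Theorem 4.** Subtract the known contribution of the first $s-1$ groups. For $g\ge s$, let $u_g$ be the first column of $U_g$ and $P_g=N(\mu u_g,I)$.

Suppose $\mu^2\|u_g-u_*\|^2\le(2-\delta)\log G$ for some vector $u_*$ and all $g\ge s$. Put $P_\circ=N(\mu u_*,I)$. For any selector $\widehat g$,
$$
P_g(\widehat g=g)\le P_g\big(dP_g/dP_\circ>G^{1-\delta/4}\big)+G^{1-\delta/4}P_\circ(\widehat g=g).
$$
Under $P_g$, the log likelihood ratio has mean at most $(1-\delta/2)\log G$ and variance at most $2\log G$. So the first term is $o(1)$ uniformly in $g$. The average of the second term is at most $2G^{-\delta/4}$.

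Part 1 follows with $u_*=0$. For part 2, let $E_0,\dots,E_G$ be $n\times m$ matrices whose columns are jointly orthonormal, and take $X_g=\sqrt\phi E_g+\sqrt{1-\phi}E_0$. Then $U=X$ and $U^TU\succeq\phi I$. Let $u_*$ be the first column of $\sqrt{1-\phi}E_0$. ∎

**Proof of Theorem 5.** The design is of the type that violates the irrepresentable condition of Zhao and Yu (2006) [21]. Let $E_1,\dots,E_G$ be $n\times m$ matrices with jointly orthonormal columns. Put $X_g=\sqrt nU_g$, where
$$
U_g=E_g\quad(g<G),\qquad U_G=\sqrt{1-\rho^2}\,E_G+\frac\rho{\sqrt{s-1}}\sum_{g=2}^sE_g .
$$
The eigenvalues of $X^TX/n$ are $1$ and $1\pm\rho$. Let $\mathcal A=\{1,\dots,s\}$ and $\theta_g^0=\mu u$ on $\mathcal A$, for a fixed unit vector $u$. Then $\Delta=sm^2/\mu^2\gg m$.

Put $Y_g=E_g^Ty$. With probability tending to one, $\max_{g\le s}\|Y_g-\mu u\|\le\mu/4$ and $\|Y_G\|=o(\sqrt\Delta)$. We work on this event.

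Let $q_\tau$ be the marginal density of $Y$ in part 3 of Lemma 1. It satisfies $\nabla\log q_\tau(Y)=-\bar\kappa(Y)Y$, where $\bar\kappa(Y)=E\{(1+t)^{-1}\mid Y\}$. The integrated likelihood of $\theta_G=x$ is proportional to
$$
\mathcal L_G(x)=e^{-\|Y_G-\sqrt{1-\rho^2}\,x\|^2/2}\prod_{g=2}^sq_\tau(Y_g(x)),\qquad Y_g(x)=Y_g-\frac{\rho x}{\sqrt{s-1}} .
$$
Since $U_G^TU_G=I$, the function $\log\mathcal L_G(x)+\|x\|^2/2$ is the logarithm of a Laplace transform, and hence convex. Its gradient is
$$
\zeta(x)=\sqrt{1-\rho^2}\,Y_G+\rho^2x+\frac\rho{\sqrt{s-1}}\sum_{g=2}^s\bar\kappa(Y_g(x))Y_g(x).
$$

For $\|x\|\le\sqrt\Delta$, each $Y_g(x)$ is within $\mu/2$ of $\mu u$. By Lemma 1, the inner product of the last term with $u$ is at least $c'\sqrt\Delta$, for some $c'\in(0,1)$ and all $\tau\le1$. Put $r_0=c'\sqrt\Delta/16$. Then $\|\zeta(x_0)\|\ge8r_0$ whenever $\|x_0\|\le r_0$.

Fix such an $x_0$ and write $\zeta=\zeta(x_0)$. Convexity gives
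$$
\mathcal L_G(x)\ge\mathcal L_G(x_0)\exp\{\langle\zeta,x\rangle-\|x\|^2/2-r_0\|\zeta\|\}.
$$
Integrate over $x\sim N(0,tI)$ and $t\in[t_1,2t_1]$, where $t_1=\max(1,t_0)$. This range has prior probability at least $ce^{-\Lambda(\tau)}$. Hence, for some $c''>0$,
$$
\frac{E_\tau\mathcal L_G}{\mathcal L_G(x_0)}\ge\exp\{-\Lambda(\tau)-Cm+\|\zeta\|^2/4-r_0\|\zeta\|\}\ge e^{2c''\Delta-\Lambda(\tau)} .
$$

*Case I: $\Lambda(\tau)\le c''\Delta$.* The last bound gives $P(\|\theta_G\|\le r_0\mid\tau,y)\le e^{-c''\Delta}$. By Lemma 1, $E(\kappa_G\mid\tau,y)\le Cm/\Delta\to0$. This proves part 1.

Group 1 is orthogonal to all the others, so Lemma 1 also gives $E(\kappa_1\mid\tau,y)\ge cm/\mu^2$. In part 2, the ratio $\mu^2/\Delta=\mu^4/(sm^2)$ is below a constant that we may choose as small as we wish. Therefore
$$
E(\kappa_1-\kappa_G\mid\tau,y)\ge m/\Delta .
$$

*Case II: $\Lambda(\tau)>c''\Delta$.* We have $E_\tau\min(1,t)\le C\tau^{\min(a,1)}$. Under the condition of part 2,
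$$
E(1-\kappa_1\mid\tau,y)\le\frac{e^{\|Y_1\|^2/2}E_\tau\min(1,t)}{E_\tau(1+t)^{-m/2}}\le e^{\mu^2}\tau^{\min(a,1)}\le e^{-c\Delta}.
$$

Now average over any distribution of $\tau$ on $(0,1]$, which may depend on the data. If group 1 is selected, Case I must have mass at least $1/3$. The average of $E(\kappa_1-\kappa_G\mid\tau,y)$ is then at least $m/(3\Delta)-e^{-c\Delta}>0$. So the inactive group $G$ is selected too. ∎

**Proof of Corollary 1.** Here (A2) holds for every $k$ with $\phi=(1-\rho)/(1+\rho)$. Choose $\tau$ with $\Lambda=C_1(\log G+m\sqrt s)$, and suppose $\phi\mu^2\ge3\Lambda$. Then $m\le\Lambda/C_1$ and $\Delta\le sm^2/\Lambda\le\Lambda/C_1^2$. For large $C_1$, Theorem 1 applies along every sequence in the class.

Conversely, for small $c$, the bound $\mu^2\le c(\log G+m\sqrt s)$ implies either $\mu^2\le\log G$ or $\mu^2\le2cm\sqrt s$. In the first case apply Theorem 4. In the second, apply Theorem 5 with squared strength $2cm\sqrt s$. ∎

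**Proof of Theorem 6.** This is a one-group calculation of the type found in Ghosh et al. (2016) [8] and van der Pas et al. (2017) [13]. Write $\Lambda=\Lambda(\tau)$. A group of size $d$ is selected exactly when $\Psi(\|U_g^Ty\|^2)>0$, where
$$
\Psi(x)=E_\tau\Big[\frac{t-1}{t+1}(1+t)^{-d/2}\exp\Big\{\frac{tx}{2(1+t)}\Big\}\Big].
$$
Differentiation shows that $e^{-x/4}\Psi(x)$ is increasing. For $x\in[\Lambda,3\Lambda]$, split the expectation into three ranges.

- The range $t\le\Lambda^{-2}$ contributes $-1+o(1)$.
- The range $\Lambda^{-2}<t\le1$ contributes $O(e^{x/4-\Lambda}\Lambda^{2a})=o(1)$.
- The range $t>1$ contributes a positive amount of exact order $e^{x/2-\Lambda}x^{-d/2-a}$. The upper bound uses $\int_1^\infty t^{-d/2-a-1}e^{-x/(4t)}dt\le Cx^{-d/2-a}$. The lower bound uses $t\in[x,2x]$.

So the selection threshold is $2\Lambda+(d+2a)\log\Lambda+O(1)$. By the chi-squared tail formula, an inactive group is selected with probability of exact order $\tau^{2a}\Lambda^{-a-1}$. These events are independent. Hence the probability of no false selection tends to one if and only if $G\tau^{2a}\Lambda^{-a-1}\to0$.

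For an active group, $\|U_g^Ty\|$ is at least $\mu_g$ plus a standard normal variable. The signal condition and a union bound show that no active group is missed, with probability tending to one. This proves part 1.

In part 2, with probability tending to one, exactly the active groups are counted in (3.3). Then $\widehat\tau^{\rm EB}=\max(1,s/c_2)/G\asymp s/G$, and part 1 applies. ∎

## 5 Concluding Remarks

We have analyzed the half-thresholding rule of [9] without block orthogonality. The main conclusions are as follows.

1. For $a\le1$, the rule selects consistently down to the optimal threshold $2\phi^{-1}\log G$ when $m+\Delta=o(\log G)$, even if $p\gg n$ and the variance is unknown.
2. Under (A1)–(A5), the estimator has the oracle normal limit exactly when $\Delta\to0$.
3. Small shrinkage effects on many active groups can add up and favor a correlated inactive group. This raises the worst-case signal requirement to order $\log G+m\sqrt s$.

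Several questions remain open. We have not found the exact constant when $\Delta$ and $\Lambda$ have the same order. Theorem 5 concerns a worst-case design, and random designs may tolerate a larger $\Delta$. Our positive full Bayes results, like those of [9], restrict the support of the prior on $\tau$. Finally, the form of the rule in [9] that compares the posterior mean with least squares agrees with (2.2) under block orthogonality, but we have not analyzed it for other designs.
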